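\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Oracle Complexity of Nonconvex Sparse Optimization:\\ Matching Bounds in the Regularization Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many derivative evaluations are needed to find a $\tau$-stationary point of $f+\lambda h$. Here $f$ is bounded below and has Lipschitz gradient and Hessian, and $h$ is the $\ell_1$ norm or a concave sparsity penalty with finite slope at zero. For $\lambda=0$ the answer is known to be $\Theta(\tau^{-7/4})$. For $\lambda>0$, we show that a reweighted soft-thresholding method that stores Hessian columns on its working subspace needs only $O(\min\{\tau^{-2},\lambda^{-1}\tau^{-3/2}\})$ gradients, in any dimension. Our main result is that this is optimal up to one logarithmic factor whenever $0<\lambda\le\tau^{\eta}$, for any fixed $\eta>0$. The lower bound covers all deterministic methods that use function values, gradients and Hessian-vector products. Thus a sparsity penalty makes the problem easier than smooth optimization when $\lambda\gg\tau^{1/4}$, and harder when $\lambda\ll\tau^{1/4}$.
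\end{abstract}

\section{Introduction}
This paper concerns the worst-case cost of computing an approximate stationary point of
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda h(x),\qquad h(x):=\sum_{i=1}^n r(|x_i|),
\end{equation}
with $0<\lambda\le1$, under the following assumptions.

\begin{assumption}\label{a.r}
The function $r:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and $\mathcal C^2$, with $r(0)=0$ and $r'(0)=1$. Both $r'$ and $r''$ are Lipschitz continuous.
\end{assumption}

\begin{assumption}\label{a.f}
The maps $\nabla f$ and $\nabla^2f$ are $1$-Lipschitz, and $f(0)-\inf f\le1$.
\end{assumption}

After normalizing the slope, Assumption~\ref{a.r} covers the $\ell_1$ norm and the LOG, FRA, TAN and EXP penalties listed in \cite{WYZ}. It also covers the relaxed $\ell_p$ penalty $(t+\epsilon)^p-\epsilon^p$ for fixed $\epsilon>0$. The unrelaxed $\ell_p$ penalty is excluded, since for it $x=0$ is always stationary. Assumption~\ref{a.f} describes the standard class of smooth nonconvex optimization. Other fixed values of its three constants only change constant factors below.

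Our starting point is the algorithm IReNA of Wang, Yang and Zhu \cite{WYZ}, which alternates reweighted $\ell_1$ steps with Newton steps on the current support. Its premise is that sparsity makes curvature cheap to use. Its $\tilde O(\tau^{-3/2})$ complexity bound, however, counts only the iterations after the support has settled. We ask how much sparsity can save when all evaluations are counted, including those spent on finding the support.

\subsection{Related Work}
{\bf First-order methods.}
For $\lambda=0$, acceleration reduces the $O(\tau^{-2})$ cost of gradient descent to $O(\tau^{-7/4})$ \cite{guilty,LiLin}. After the first lower bounds in \cite{CDHS}, this rate was shown to be optimal for deterministic \cite{Zhou} and randomized \cite{Zhang} methods. For general constrained and composite problems, the recent work \cite{barrier} gives an $\Omega(\tau^{-2})$ barrier for deterministic methods despite higher-order smoothness. We therefore do not claim the exponent $2$ itself as new. Our question concerns a fixed sparsity penalty, and the answer depends on its weight.

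{\bf Second-order methods.}
Cubic regularization needs $O(\tau^{-3/2})$ Hessians \cite{NP}. By reusing each Hessian for many steps, Doikov, Chayti and Jaggi \cite{DCJ} reduced the cost to the equivalent of $O(n+\sqrt n\,\tau^{-3/2})$ gradients. For smooth problems, Adil, Bullins, Sidford and Zhang \cite{ABSZ} improved $\sqrt n$ to $n^{1/3}$ up to logarithms. Lower bounds for the smooth gradient--Hessian tradeoff, in small dimension, are given in \cite{Wu}.

{\bf Hybrid methods.}
Thresholding and subspace Newton steps are combined in \cite{CCR,WPY,WYZ,XTY}. Xie and Wright \cite{XW}, for bound constraints, and Zhu \cite{Zhu}, for the $\ell_1$ norm, obtain $\tilde O(\tau^{-7/4})$ operation bounds for Newton-CG methods. Both use a weaker notion of stationarity, with tolerance $\tau^{3/4}$ on components near zero. Screening rules for the Lasso \cite{screen} use the fact that a component with a small partial derivative stays at zero.

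\subsection{Contributions}
\begin{enumerate}
\item[(i)] {\bf A dimension-free upper bound.} Theorem~\ref{t.upper} shows that $O(\min\{\tau^{-2},\lambda^{-1}\tau^{-3/2}\})$ gradients suffice, with no nondegeneracy assumption. The method combines the lazy updates of \cite{DCJ} with a screening argument that replaces $n$ by $O(\lambda^{-2})$.
\item[(ii)] {\bf A matching lower bound.} Theorem~\ref{t.lower}, our main result, shows that this bound is optimal up to a factor $\log(1/\tau)$ for every penalty in Assumption~\ref{a.r}. Table~\ref{tab} lists the resulting regimes.
\item[(iii)] {\bf A separation from smooth optimization.} The hard instances have dimension $n=O(\lambda^{-2})$. Hence the improvement from $\sqrt n$ to $n^{1/3}$ in \cite{ABSZ} has no deterministic counterpart for $\ell_1$-regularized problems.
\end{enumerate}

\begin{table}[h]\centering
\caption{Deterministic oracle complexity of \eqref{P}, for any fixed $\eta\in(0,1/4)$.}\label{tab}
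\begin{tabular}{llll}\toprule
Parameter & Complexity & Compared with $\lambda=0$ & Source\\\midrule
$\lambda=0$ & $\Theta(\tau^{-7/4})$ & & \cite{LiLin,Zhou}\\
$0<\lambda\le\tau^{1/2}$ & $\tilde\Theta(\tau^{-2})$ & harder & Theorems \ref{t.upper}, \ref{t.lower}\\
$\tau^{1/2}\le\lambda\ll\tau^{1/4}$ & $\tilde\Theta(\lambda^{-1}\tau^{-3/2})$ & harder & Theorems \ref{t.upper}, \ref{t.lower}\\
$\tau^{1/4}\ll\lambda\le\tau^{\eta}$ & $\tilde\Theta(\lambda^{-1}\tau^{-3/2})$ & easier & Theorems \ref{t.upper}, \ref{t.lower}\\
$\lambda>0$ fixed & $O(\tau^{-3/2})$ & easier & Theorem \ref{t.upper}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, $D^k$ for the $k$th derivative, $\one$ for the all-ones vector and $\circ$ for the componentwise product. The support of $x$ is $\mathcal I(x)$, and $x_\pm=\max\{\pm x,0\}$ componentwise. Soft-thresholding is $[\mathbb S_\omega(v)]_i=\operatorname{sgn}(v_i)(|v_i|-\omega_i)_+$. The Lipschitz constant of $r'$ is $L_r$. The letters $c,C$ denote positive constants that may change between occurrences.

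\section{Proposed Algorithm}
\subsection{Optimality Measure and Oracle}
Let $\omega_i(x)=\lambda r'(|x_i|)$, so that $\partial F(x)=\nabla f(x)+\omega(x)\circ\partial\|x\|_1$.

\begin{definition}
A point $x$ is \emph{$\tau$-stationary} if $\dist(0,\partial F(x))\le\tau$. A \emph{query} $(x,v)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. We denote by $\mathcal Q(\lambda,\tau)$ the least $T$ such that some deterministic algorithm, given $n,r,\lambda,\tau$, returns a $\tau$-stationary point within $T$ queries for every $n$ and every $f$ satisfying Assumption~\ref{a.f}.
\end{definition}

Computation between queries is unrestricted. The model includes IReNA with conjugate gradient subproblem solves, each conjugate gradient iteration being one query.

\begin{lemma}\label{l.step}
Let $\|g-\nabla f(x)\|\le\varepsilon$ and $d=\mathbb S_{\omega(x)}(x-g)-x$. Then
\[
F(x+d)\le F(x)+\varepsilon\|d\|-\tfrac12\|d\|^2,\qquad
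\dist(0,\partial F(x+d))\le\varepsilon+(2+L_r)\|d\|.
\]
\end{lemma}
\begin{proof}
We have $-(g+d)=\omega(x)\circ\xi$ for some $\xi\in\partial\|x+d\|_1$. By concavity of $r$,
\[
\lambda h(x+d)-\lambda h(x)\le\sum_i\omega_i(x)(|x_i+d_i|-|x_i|)\le-\langle g+d,d\rangle .
\]
Adding $f(x+d)-f(x)\le\langle\nabla f(x),d\rangle+\frac12\|d\|^2$ gives the first claim. The second holds because $\nabla f(x+d)-g-d+(\omega(x+d)-\omega(x))\circ\xi$ belongs to $\partial F(x+d)$.
\end{proof}

At zero perturbation, the combined residual of \cite{WYZ} is $\mathcal R(x)=\|x-\mathbb S_{\omega(x)}(x-\nabla f(x))\|$. Since $\mathbb S_\omega$ is nonexpansive, $\mathcal R(x)\le\dist(0,\partial F(x))$. Lemma~\ref{l.step} gives a converse after one more step. Our bounds therefore hold for either measure.

\subsection{Main Algorithm}
Algorithm~\ref{alg} takes reweighted soft-thresholding steps with a linear model of $\nabla f$. It estimates a Hessian column only when the corresponding component becomes nonzero. Below, $e_i$ is the $i$th coordinate vector, and path length means the sum of the step lengths $\|d^k\|$.

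\begin{algorithm}[h]
\caption{Reweighted $\ell_1$ method with lazy subspace Hessians}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x^0=0$, $\varepsilon=\tau/(9+4L_r)$, $\delta_1=\lambda\sqrt\varepsilon/3$, $\delta_2=\sqrt\varepsilon/\lambda$, $t=\delta_2/\sqrt n$.
\FOR{$k=0,1,2,\ldots$}
\IF{$k=0$, or the path length since $\bar x$ was set exceeds $\delta_2$}
\STATE ({\bf New epoch}) Set $\bar x=\hat x=x^k$ and $\mathcal W=\emptyset$. Evaluate $\nabla f(x^k)$.
\ELSIF{the path length since $\hat x$ was set exceeds $\delta_1$}
\STATE ({\bf New gradient}) Set $\hat x=x^k$. Evaluate $\nabla f(x^k)$.
\ENDIF
\STATE ({\bf New columns}) For $i\in\mathcal I(x^k)\setminus\mathcal W$, set $H_i=(\nabla f(\bar x+te_i)-\nabla f(\bar x))/t$ and add $i$ to $\mathcal W$.
\STATE Set $g^k=\nabla f(\hat x)+\sum_{i\in\mathcal W}(x^k_i-\hat x_i)H_i$.
\STATE Set $x^{k+1}=\mathbb S_{\omega(x^k)}(x^k-g^k)$ and $d^k=x^{k+1}-x^k$. If $\|d^k\|\le4\varepsilon$, return $x^{k+1}$.
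\ENDFOR
\end{algorithmic}
\end{algorithm}

When $\lambda<\sqrt\tau$, we skip the model and use $g^k=\nabla f(x^k)$.

\section{Upper Complexity Bound}
\begin{theorem}\label{t.upper}
For $\lambda,\tau\in(0,1]$, Algorithm~\ref{alg} returns a $\tau$-stationary point after at most $C\min\{\tau^{-2},\lambda^{-1}\tau^{-3/2}\}$ gradient evaluations, where $C$ depends only on $r$.
\end{theorem}
\begin{proof}
When the model is used, $x^k-\hat x$ is supported on $\mathcal W$ and has norm at most $\delta_1$. The segment $[\hat x,x^k]$ lies within $2\delta_2$ of $\bar x$, and the stored columns have total Frobenius error at most $\delta_2$. Hence $\|g^k-\nabla f(x^k)\|\le3\delta_1\delta_2=\varepsilon$.

By Lemma~\ref{l.step}, the output is $\tau$-stationary, and each nonfinal step lowers $F$ by at least $\frac14\|d^k\|^2\ge\varepsilon\|d^k\|$. Since $F(0)-\inf F\le1$, there are $O(\tau^{-2})$ steps, and the nonfinal ones satisfy
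\begin{equation}\label{e.path}
\sum\|d^k\|^2\le4,\qquad\sum\|d^k\|\le1/\varepsilon .
\end{equation}
This settles the case $\lambda<\sqrt\tau$.

Let $\lambda\ge\sqrt\tau$, so that $\delta_2\le1$ and $\varepsilon\le\lambda/9$. From $F(x^k)\le F(0)$ we get $\lambda h(x^k)\le1$ and $\|\nabla f(x^k)\|^2\le2(f(x^k)-\inf f)\le2$. Fix $t_0>0$ with $r'(t_0)\ge\frac12$, and consider an epoch consisting of iterations $k_0,\ldots,k_1$. For $i\in\mathcal W$, let $k\ge1$ be its first iteration with $x_i^k\ne0$.

If $|x_i^{k-1}|>t_0$, then $k=k_0$, and there are at most $1/(\lambda r(t_0))$ such indices. Otherwise $|g_i^{k-1}+d_i^{k-1}|=\omega_i(x^{k-1})\ge\lambda/2$, so
\[
|d_i^{k-1}|\ge\lambda/6\quad\text{or}\quad|\nabla_if(x^{k-1})|\ge\lambda/6 .
\]
By \eqref{e.path}, the first case occurs for at most $144/\lambda^2$ indices. In the second case, the $i$th entry of
\[
|\nabla f(x^{k_0-1})|+|\nabla f(x^{k_0})|+\sum_{k_0\le j<k_1}|\nabla f(x^{j+1})-\nabla f(x^j)|
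\]
is at least $\lambda/6$. Here absolute values are componentwise, and the first term is omitted if $k_0=0$. This vector has norm at most $2\sqrt2+\delta_2<4$. Therefore $|\mathcal W|=O(\lambda^{-2})$.

By \eqref{e.path}, there are at most $1+1/(\varepsilon\delta_2)$ epochs and at most $1/(\varepsilon\delta_1)$ other resets of $\hat x$. The total cost is $O(\lambda^{-2}+\lambda^{-1}\tau^{-3/2})=O(\lambda^{-1}\tau^{-3/2})$.
\end{proof}

This proof does not use $r''$, so it also covers the SCAD and MCP penalties.

\section{Lower Complexity Bound}
\begin{theorem}\label{t.lower}
For every $\eta>0$ and every $r$ satisfying Assumption~\ref{a.r}, there are $c,\tau_0>0$ such that
\[
\mathcal Q(\lambda,\tau)\ \ge\ \frac{c}{\log(1/\tau)}\min\Big\{\frac1{\tau^2},\frac1{\lambda\tau^{3/2}}\Big\}
\qquad\text{for all }0<\tau\le\tau_0,\ 0<\lambda\le\tau^\eta .
\]
The hard instances have dimension $O(\lambda^{-2})$.
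\end{theorem}

We first prove a rescaled statement for the $\ell_1$ norm.

\begin{proposition}\label{p.main}
For every $\eta>0$ there are $C_0,C_*,\epsilon_0,c>0$ with the following property. Let $s$ be a sufficiently large integer, $1\le P\le s^{1/\eta}$, and $C_0\le\mu/(\sqrt sP^2)\le2C_0$. Every deterministic algorithm that makes fewer than $cs^2P^3/\log s$ queries fails to return an $\epsilon_0$-stationary point of $f+\mu\|\cdot\|_1$ for some $f:\R^{O(s)}\to\R$ with
\begin{equation}\label{e.class}
\|D^2f\|\le C_*P,\qquad\|D^3f\|\le C_*/s,\qquad f(0)-\inf f\le C_*s^2P^3 .
\end{equation}
\end{proposition}

As in \cite{NY,CDHS}, an adversary reveals a chain one link at a time. The usual proof hides the chain by a rotation, which the $\ell_1$ norm does not allow. Moreover, only $O(s)$ coordinates are available. We instead hide each link behind a dense tail, and design a nonlinearity that is blind to these tails (\S\ref{s.hide}--\ref{s.chain}). The $\ell_1$ norm produces this nonlinearity from a quadratic (\S\ref{s.lift}). Finally, we force the algorithm to traverse about $sP^3$ such chains on the same coordinates (\S\ref{s.reuse}).

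Throughout this section $s$ is large, $m=\lfloor s/(20\log_2s)\rfloor$, and constants depend at most on $\eta$. Fix a smooth nonincreasing $\vartheta:\R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$, and put $\chi=\sin^2\vartheta$.

\subsection{Hidden Directions}\label{s.hide}
Divide the coordinates of $\R^{3s}$ into $s$ triples, called \emph{sites}, and write $w_l\in\R^3$ for the part of $w$ on site $l$.

\begin{definition}
A \emph{system} $U=(u_1,\ldots,u_{2m})$ consists of pairwise orthogonal vectors with $\|u_i\|^2\le12$ that have the following form. There are distinct sites $l_1,\ldots,l_{2m}$, and a set $\mathcal D$ of coordinates containing none from these sites and at most one from every other site. The vector $u_i$ equals $\one$ on site $l_i$ and vanishes outside that site and $\mathcal D$.
\end{definition}

The proof of the next lemma uses a determinant potential of the kind used in online row sampling \cite{CMP}.

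\begin{lemma}\label{l.hide}
Suppose that at most $4m$ vectors of $\R^{3s}$ are presented one at a time. At any requested moments one can produce the successive vectors of a system, each orthogonal to all vectors presented before it.
\end{lemma}
\begin{proof}
Call the presented vectors and the already produced $u_i$ \emph{constraints}. There are at most $6m$ of them. Initially all sites are \emph{free} and $\mathcal D=\emptyset$. To \emph{sacrifice} a coordinate of a free site is to put it in $\mathcal D$ and declare its site no longer free.

We maintain a matrix $M$ with entries in $[-1,1]$, initially with no columns. Its rows are indexed by $\mathcal D$ and the coordinates of the free sites; other rows are deleted. It has two properties. First, $\Gamma=M_{\mathcal D}^\top M_{\mathcal D}$ is nonsingular. Second, any $u$ supported on the row indices with $M^\top u=0$ is orthogonal to all constraints.

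Given a new constraint, restrict it to the row indices. Subtract a combination of the columns so that its part on $\mathcal D$ is orthogonal to the columns of $M_{\mathcal D}$. If the result is zero, do nothing. Otherwise scale it to have maximum modulus $1$ and append it to $M$. If this modulus is attained in $\mathcal D$, then $\det\Gamma$ does not decrease. If not, sacrifice a coordinate where it is attained. Again $\det\Gamma$ does not decrease, because
\[
\det\big(\operatorname{diag}(\Gamma,0)+vv^\top\big)=\det\Gamma
\]
whenever the last entry of $v$ is $\pm1$.

Next, as long as some free coordinate $j$ has $M_j\Gamma^{-1}M_j^\top>1$, sacrifice it. This at least doubles $\det\Gamma$. The determinant starts at $1$ and never exceeds $s^{6m}$, by Hadamard's inequality. So there are at most $6m(1+\log_2s)<s-2m$ sacrifices in total, and a free site is always available.

To produce $u_i$, choose a free site $l$. Set $u_i=\one$ on $l$, $u_i=-M_{\mathcal D}\Gamma^{-1}M_l^\top\one$ on $\mathcal D$, and $u_i=0$ elsewhere. Then $M^\top u_i=0$ and $\|u_i\|^2=3+\one^\top M_l\Gamma^{-1}M_l^\top\one\le12$. Declare $l_i=l$ no longer free, and process $u_i$ as a constraint.
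\end{proof}

\subsection{A Single Chain}\label{s.chain}
For $t\in\R$, $\xi\in\R^3$ and $w\in\R^{3s}$, define
\[
\sigma(t)=4(t-1)_+^2-4(t-3)_+^2,\qquad
\phi(\xi)=\sum_{S\subseteq\{1,2,3\}}(-1)^{|S|}\sigma\Big(\sum_{j\in S}\xi_j\Big),\qquad
N(w)=\sum_{l=1}^s\phi(w_l).
\]
The gradient of $\phi$ is bounded and Lipschitz. Since $\phi$ vanishes on each coordinate plane, $\nabla\phi$ \emph{vanishes on each coordinate axis}. On the diagonal, for $a\le1$,
\begin{equation}\label{e.tent}
\sigma_*(a):=-\langle\nabla\phi(a\one),\one\rangle=24\big[(3a-1)_+-2(2a-1)_+\big].
\end{equation}
This is nonnegative, equals zero for $a\le\frac13$, and is at least $2.4$ on $[0.37,0.9]$.

Let $U$ be a system and $\zeta=(\zeta^1,\zeta^2)\in\R^{3s}\times\R^{3s}$. Put $a_0=1$, $a_{2m+1}=0$, and
\[
a_i=\frac{\langle u_i,w\rangle}{\|u_i\|^2},\qquad
\bar u=\frac{u_{2m}}{\|u_{2m}\|},\qquad
b=\frac{\langle\bar u,\zeta^1-\zeta^2\rangle}{m}.
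\]
With $\varphi(b)=10^{-3}\arctan b$ and an absolute constant $K\ge1$, define
\begin{align*}
q_U(w,\zeta)&=\chi\Big(\frac{\|w\|}{2s}\Big)\bigg[\sum_{i=1}^{2m}\Big(\big(\tfrac98-\tfrac K2\|u_i\|^2\big)a_i^2-a_{i-1}a_i\Big)-\varphi(b)\sum_{i>m}a_i\bigg],\\
o_U(\zeta)&=1-\chi(2b).
\end{align*}
The function $o_U$ will signal that the chain has been completed.

\begin{lemma}\label{l.chain}
There are absolute constants $K$ and $\epsilon_1>0$ such that, if $\|w\|\le s$ and $e:=Kw+\nabla N(w)+\nabla_wq_U$ satisfies $\|e\|\le\epsilon_1$, then $a_i\ge0.9$ for $1\le i\le2m$.
\end{lemma}
\begin{proof}
Write $\nabla_wq_U=-\sum_i\beta_iu_i$. Let $l$ be a site other than $l_1,\ldots,l_{2m}$, and let $w_l'$ be the part of $w_l$ outside $\mathcal D$. Then $w_l-w_l'$ lies on an axis, so $\|\nabla\phi(w_l)\|\le C\|w_l'\|$. All $u_i$ vanish on the coordinates of $w_l'$, so $K\|w_l'\|\le\|e_l\|+C\|w_l'\|$. For $K\ge2C$, this gives $\|\nabla\phi(w_l)\|\le\|e_l\|$. Therefore
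\begin{equation}\label{e.red}
Kw+\sum_ig_i-\sum_i\beta_iu_i=e',\qquad\|e'\|\le2\epsilon_1,
\end{equation}
where $g_i$ is the bounded vector $\nabla\phi(w_{l_i})$ placed on site $l_i$.

Restricting \eqref{e.red} to site $l_i$ gives $Kw_{l_i}=\beta_i\one+O(1)$. Its inner product with $u_i$ gives
\begin{equation}\label{e.inner}
(Ka_i-\beta_i)\|u_i\|^2+\langle\nabla\phi(w_{l_i}),\one\rangle=O(\epsilon_1).
\end{equation}
The implied constants do not depend on $K$. Hence $Ka_i=\beta_i+O(1)$ and $w_{l_i}=a_i\one+O(1/K)$.

By the definition of $q_U$, the first term of \eqref{e.inner} equals $\frac94a_i-a_{i-1}-a_{i+1}$, minus $\varphi(b)$ when $i>m$. Since $|\varphi|<0.002$, large $K$ and small $\epsilon_1$ give
\[
\big|\tfrac94a_i-a_{i-1}-a_{i+1}-\sigma_*(a_i)\big|\le0.01\qquad\text{whenever }a_i\le1 .
\]
Applying this at a negative minimum, if there is one, shows that all $a_i\ge-0.04$.

Now suppose that $a_{i-1}\ge0.9>a_i$ for some $1\le i\le2m$. Then $\frac94a_i-\sigma_*(a_i)\ge0.85$, so $a_i>0.37$. By \eqref{e.tent}, $\sigma_*(a_i)\ge2.4>\frac94a_i$, a contradiction. Since $a_0=1$, the claim follows.
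\end{proof}

Call a function $q(w)$ \emph{admissible} if it is a constant plus a nonnegative combination, of total weight at most $1$, of functions $q_U(\cdot,\zeta)$. For an absolute constant $C$, every admissible $q$ satisfies
\begin{align}
\|\nabla q(w)\|&\le C(\|w\|+\sqrt s)&&\text{for all }w,\label{e.growth}\\
\langle Kw+\nabla N(w)+\nabla q(w),w\rangle&\ge\tfrac1{48}\|w\|^2-C\sqrt s\,\|w\|&&\text{for }\|w\|\le s.\label{e.coerc}
\end{align}
It suffices to check these for $q=0$ and $q=q_U$. The first is immediate. For the second, let $w_\perp=w-\sum a_iu_i$. The quadratic part of $\frac K2\|w\|^2+q_U$ is at least $\frac K2\|w_\perp\|^2+\frac18\sum_{i\ge1}a_i^2\ge\|w\|^2/96$. Its linear part and $N$ both have gradients of norm $O(\sqrt s)$.

\subsection{Realizing the Chain with the $\ell_1$ Norm}\label{s.lift}
The function $N$ is not $\mathcal C^2$, so it cannot be part of $f$. We obtain it from the penalty, using $\mu\|z\|_1-\mu\one^\top z=2\mu\|z_-\|_1$.

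Fix a smooth convex $\theta\ge0$ with bounded second and third derivatives, such that $\theta=0$ on $[0,20]$ and $\theta(t)\ge t^2$ for $t\ge30$. For a constant $\Lambda\ge1$, set
\[
\Theta(z)=\Lambda s^2P^3\,\theta\big(\|z\|/(sP)\big),\qquad\Omega(z)=\Theta(z)+2\mu\|z_-\|_1 .
\]
The identities $t_+^2=(-t)_-^2$ and $-t_+^2=t_-^2-t^2$ give
\[
N(w)=Q(w)+4\|\alpha(w)_-\|^2,
\]
where $Q$ is quadratic and $\alpha:\R^{3s}\to\R^{14s}$ is affine. Both act site by site with bounded coefficients.

By Kashin's theorem \cite{Kashin}, there is a matrix $Z\in\R^{6s\times3s}$ with $Z^\top Z=I$ and $\|Zw\|_1\ge c\sqrt s\,\|w\|$ for all $w$, where $c>0$ is absolute. We represent $w$ by $y=(y^1,y^2)\in\R^{12s}$ through $w=Z^\top(y^1-y^2)$. This spreads $w$ over many coordinates, so that the penalty can confine it. For a radius $R$ and $p\in\R^{14s}$, define
\begin{align*}
\mathcal E(y)&=\Lambda\|y^1-y^2-Zw\|^2+\Lambda\Big(\frac{\one^\top y}{\sqrt s}-3R\Big)^2+\frac{\epsilon_0}R\|y\|^2+\Omega(y),\\
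V(y,p)&=\tfrac K2\|w\|^2+Q(w)+4\|p-\alpha(w)\|^2+\Omega(p)+\mathcal E(y).
\end{align*}

\begin{lemma}\label{l.lift}
There are absolute constants $\Lambda$, $C_0$, $C$ and $R/\sqrt s\ge1$ such that the following holds for $0<\epsilon_0\le1$. If $q$ is admissible and $(y,p)$ is $\epsilon_0$-stationary for $V+q$, then $\|w\|\le R/2$ and $\|Kw+\nabla N(w)+\nabla q(w)\|\le C\epsilon_0$.
\end{lemma}
\begin{proof}
Let $p^*$ minimize $4\|\cdot-\alpha(w)\|^2+\Omega$. Strong convexity gives $\|p-p^*\|\le\epsilon_0/8$. Also $\|p^*\|\le\|\alpha(w)\|$, because $0$ minimizes $\Omega$. Let $G$ be the gradient in $w$ of $\frac K2\|w\|^2+Q+4\|p-\alpha\|^2+q$. By \eqref{e.growth}, $\|G\|\le C(\|w\|+\sqrt s)$.

Given $w'$ with $\|w'\|\le R$, choose $t\ge0$ so that $y'=((Zw')_+,(Zw')_-)+t\one$ has $\one^\top y'=3R\sqrt s$. Then $y'$ represents $w'$, $\|y'\|\le2R$, and $\mathcal E(y')\le4\epsilon_0R$. Stationarity and convexity of $\mathcal E$ give
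\[
\mathcal E(y)+\langle G,w-w'\rangle\le\mathcal E(y')+\epsilon_0\|y-y'\|.
\]
Since $\epsilon_0\|y\|\le\frac12\mathcal E(y)+\frac12\epsilon_0R$, we obtain
\begin{equation}\label{e.vi}
\tfrac12\mathcal E(y)+\langle G,w-w'\rangle\le7\epsilon_0R\qquad\text{for all }\|w'\|\le R .
\end{equation}
Taking $w'=0$ gives $\mathcal E(y)\le C(\|w\|^2+R^2)$.

Conversely, we claim that $\|w\|^2\le C(R^2+\mathcal E(y)/\Lambda)$ if $C_0\ge60\Lambda$. When $\|y\|\ge30sP$, this follows from $\Theta(y)\ge\Lambda\|y\|^2$. Otherwise,
\[
\|y_-\|_1^2/s\le120\sqrt sP\|y_-\|_1\le2\mu\|y_-\|_1/\Lambda,
\]
and the claim follows from
\[
c\|w\|\le\frac{\|Zw\|_1}{\sqrt s}\le\sqrt6\,\|y^1-y^2-Zw\|+\frac{\one^\top y+2\|y_-\|_1}{\sqrt s}.
\]

The constants in these two bounds do not depend on $\Lambda$ or $R$. A large absolute $\Lambda$ thus gives $\|w\|\le CR\le s$. If $C_0$ is also large compared with $R/\sqrt s$, then $\|\alpha(w)\|\le\min\{\mu/4,20sP\}$. In this range $p^*=\alpha(w)_+$, and so
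\[
\|G-Kw-\nabla N(w)-\nabla q(w)\|\le C\epsilon_0 .
\]
Now \eqref{e.coerc} and \eqref{e.vi} with $w'=0$ yield $\|w\|\le C'\sqrt s$. Here $C'$ does not depend on $R/\sqrt s$, since $7R\le s$ for large $s$. Choose $R=2\max\{C',1\}\sqrt s$, and then $C_0$. Finally, if $G\ne0$, the choice $w'=w-\frac R2G/\|G\|$ in \eqref{e.vi} gives $\|G\|\le14\epsilon_0$.
\end{proof}

\subsection{Reusing the Coordinates}\label{s.reuse}
Set
\[
L=\lceil4+12/\eta\rceil,\qquad B=\lfloor(sP^3)^{1/L}\rfloor\le s^{1/4},\qquad A_\nu=sB^{\nu-1}.
\]
Let $\rho_0=s$ and $\rho_\nu=\min\{A_\nu,sP\}$ for $1\le\nu\le L$. Take $d=O(\log s)$ with $2^d>mB^L$. Let $\mathcal V$ be a maximal $5$-separated subset of $\{z\in\R^d:z\ge0,\ \|z\|\le20\}$. Comparing volumes shows that $|\mathcal V|\ge2^d$.

Fix smooth nonincreasing functions $\psi_1,\psi_2\ge0$ that are constant near $0$. We require $\psi_1'\le-1$ on $[\frac12,1]$ and $\psi_1=0$ on $[2,\infty)$. Likewise, we require $\psi_2'\le-1$ on $[1,50]$ and $\psi_2=0$ on $[100,\infty)$.

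An \emph{instance of level $0$} is a pair $(q_U,o_U)$. Level $\nu\ge1$ introduces new variables $z_{\nu1},\ldots,z_{\nu B}\in\R^d$. Choose points $v_1,\ldots,v_B\in\rho_\nu\mathcal V$, and instances $(q_1,o_1),\ldots,(q_B,o_B)$ of level $\nu-1$, \emph{all in the same variables}. Put
\[
t_j=\|z_{\nu j}-v_j\|/\rho_\nu,\qquad\gamma_j=\chi(t_1)\cdots\chi(t_{j-1})\,(1-\chi(t_j)).
\]
The resulting \emph{instance of level $\nu$} is
\begin{equation}\label{e.rec}
q=\sum_{j=1}^B\gamma_j\big(q_j-A_\nu o_j\psi_2(t_j)\big)-C_\nu A_\nu\sum_{j=1}^B\psi_1(t_j),\qquad o=\chi(t_B).
\end{equation}
Completing the $j$th subinstance pulls $z_{\nu j}$ towards $v_j$, which switches on the next subinstance.

Since $\gamma_j\ge0$ and $\sum\gamma_j\le1$, every $q$ is admissible as a function of $w$. We choose the constants $C_\nu$ recursively. Suppose that instances of level $\nu-1$ satisfy $|q_j|\le C'_\nu A_\nu$ whenever $\|w\|\le R/2$. This is true for $\nu=1$. Put
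\[
C_\nu=1+2\|\chi'\|_\infty\big(C'_\nu+\psi_2(0)\big).
\]
Then \eqref{e.rec} gives the same kind of bound at the next level.

For $\rho\le sP$, let $\Omega_\rho(z)=\Omega(z)+\rho\,\theta(\|z\|/\rho)$. This convex function vanishes at every $v\ge0$ with $\|v\|\le20\rho$. For such $v$ and every $\xi\in\partial\Omega_\rho(z)$, we have $\langle\xi,z-v\rangle\ge\Omega_\rho(z)$. Hence
\begin{equation}\label{e.wall}
\langle\xi,z-v\rangle\ge0,\qquad\text{and}\qquad\langle\xi,z-v\rangle\ge\|z-v\|\ \text{ if }\|z\|\ge30\rho .
\end{equation}
Define $V_\nu=V(y,p)+\Omega_m(\zeta)+\sum_{k=1}^\nu\sum_{j=1}^B\Omega_{\rho_k}(z_{kj})$. It does not depend on the instance.

\begin{lemma}[Stationary points complete every chain]\label{l.stat}
There is an absolute $\epsilon_0\in(0,1)$ such that, for every instance $(q,o)$ of level $\nu$ and every $\kappa\ge0$, each $\epsilon_0$-stationary point of $V_\nu+q-\kappa o$ has $o=1$.
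\end{lemma}
\begin{proof}
The nonsmooth terms are separable, so the point is also $\epsilon_0$-stationary in any subset of the variables. In particular, $\|w\|\le R/2$ by Lemma~\ref{l.lift}.

Let $\nu=0$. For small $\epsilon_0$, Lemmas~\ref{l.chain} and \ref{l.lift} give $\sum_{i>m}a_i\ge0.9m$. Suppose that $b<\frac12$, and let $\zeta^*=m(\bar u_+,\bar u_-)$, where $b$ takes the value $1$. The derivative of $q_U-\kappa o_U$ along $\zeta-\zeta^*$ is at least $0.45m\varphi'(b)>0$. If $\|\zeta\|\ge30m$, then \eqref{e.wall} contradicts stationarity. Otherwise $|b|\le43$ and $\|\zeta-\zeta^*\|\le31m$, so every subgradient has norm at least $0.45\varphi'(43)/31$. Taking $\epsilon_0$ below this number proves that $b\ge\frac12$, that is, $o_U=1$.

Let $\nu\ge1$ and suppose that $o\ne1$. Let $j$ be the first index with $t_j>\frac12$. The function $q-\kappa o$ depends on $z_{\nu j}$ only through $t_j$. Let $\Delta$ be its derivative in $t_j$.

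If $t_j\le1$, then $\sum_i|\partial\gamma_i/\partial t_j|\le2\|\chi'\|_\infty$, and the choice of $C_\nu$ gives $\Delta\ge A_\nu$.

If $t_j>1$, then $\gamma_j=1$ and the other $\gamma_i$ vanish. In the variables of the lower levels, the objective is a constant plus $V_{\nu-1}+q_j-A_\nu\psi_2(t_j)o_j$. By induction $o_j=1$, so $\Delta\ge-A_\nu\psi_2'(t_j)$.

Thus $\Delta\ge0$ always, and $\Delta\ge A_\nu\ge\rho_\nu$ if $t_j\le50$. If $t_j>50$, then $\|z_{\nu j}\|>30\rho_\nu$. In both cases, \eqref{e.wall} shows that every subgradient has component at least $1$ in the direction of $z_{\nu j}-v_j$. This is a contradiction.
\end{proof}

\begin{lemma}[Resisting oracle]\label{l.resist}
An adversary can answer $mB^\nu$ adaptive queries for the value, gradient and Hessian-vector product of $q$ so that all answers agree with one instance $(q,o)$ of level $\nu$, and $o$ vanishes near every queried point.
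\end{lemma}
\begin{proof}
For $\nu=0$, use Lemma~\ref{l.hide}. Produce $u_1$ at the start. On receiving query $k\le m$, present four vectors: the values of $w$ and $\zeta^1-\zeta^2$ for the queried point and for the queried direction. Then produce $u_{k+1}$.

For every completion of the system, $b$ and all $a_i$ with $i>k$ vanish on the queried line. Each term of $q_U$ that involves some $u_i$ with $i>k+1$ has two factors that vanish on this line. Its value and gradient vanish there, so it contributes nothing to the answer. The answer is therefore determined by $u_1,\ldots,u_{k+1}$. After $m$ queries, complete the system. Since $b=0$ at the queried points, $o_U$ vanishes near them.

For $\nu\ge1$, divide the queries into $B$ stages of length $mB^{\nu-1}$. At the start of stage $j$, the points $v_i$ and instances $(q_i,o_i)$ with $i<j$ are fixed. Answer according to
\begin{equation}\label{e.trunc}
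\sum_{i<j}\Big[\gamma_i\big(q_i-A_\nu o_i\psi_2(t_i)\big)-C_\nu A_\nu\psi_1(t_i)\Big]+\chi(t_1)\cdots\chi(t_{j-1})\,q_j,
\end{equation}
where a fresh adversary of level $\nu-1$ supplies the data on $q_j$.

At the end of the stage, let that adversary fix $(q_j,o_j)$. Choose $v_j$ so that $t_j>2$ at all points queried in stages $1,\ldots,j$. This is possible because each query excludes at most one point of $\rho_\nu\mathcal V$, and $|\mathcal V|>mB^L$.

In the final instance, near a point queried in stage $j$ we have $o_j=0$ and $t_i>2$ for all $i\ge j$. There, \eqref{e.rec} equals \eqref{e.trunc} and $o=0$.
\end{proof}

Call a function $g$ \emph{$\rho$-tame} if $\|D^kg\|\le C\rho^{3-k}/s$ everywhere for $0\le k\le3$. This property persists when $\rho$ increases. It also persists under multiplication by a function whose $k$th derivatives are $O(\rho^{-k})$.

\begin{lemma}[Smoothness]\label{l.tame}
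For an instance of level $\nu\le L$, both $q$ and $A_{\nu+1}o$ are $\rho_\nu$-tame.
\end{lemma}
\begin{proof}
Let $\nu=0$. On $\|w\|\le2s$, the first sum in $q_U$ has $k$th derivative $O(s^{2-k})$. The term containing $\varphi$ has $k$th derivative $O(s^{3/2}m^{-k})=O(s^{2-k})$, and so does $A_1o_U$. The cutoff has $k$th derivative $O(s^{-k})$. This proves the claim at level $0$.

For $\nu\ge1$, Lemma~\ref{l.gate} in the Appendix gives $\sum_j|\partial_\xi^k\gamma_j|\le C\rho_\nu^{-k}$ for unit directions $\xi$. The functions $q_j-A_\nu o_j\psi_2(t_j)$ are $\rho_\nu$-tame by induction. By the product rule, so is the first sum in \eqref{e.rec}.

The second sum and $A_{\nu+1}o$ have $k$th derivatives $O(BA_\nu\rho_\nu^{-k})$. It remains to check that $BA_\nu\le\rho_\nu^3/s$. If $\rho_\nu=A_\nu$, this follows from $B\le s\le A_\nu$. If $\rho_\nu=sP$, it follows from $B^L\le sP^3$.
\end{proof}

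\subsection{Proofs of the Main Results}
\begin{proof}[Proof of Proposition~\ref{p.main}]
Let $x$ collect the blocks $y$, $p$, $\zeta$ and $z_{\nu j}$. Its dimension is $32s+LBd=O(s)$. For an instance $(q,o)$ of level $L$, define
\[
f(x)=V_L(x)+q(x)-\mu\|x\|_1 .
\]
The only nonsmooth term of $V_L$ is $2\mu\|x_-\|_1$, and $2\mu\|x_-\|_1-\mu\|x\|_1=-\mu\one^\top x$. So $f$ is smooth.

The quadratic terms of $V_L$ have Hessians of norm $O(1)$. The terms involving $\theta$ act block by block, and have second derivatives $O(P)$ and third derivatives $O(1/s)$. By Lemma~\ref{l.tame}, $q$ satisfies these same bounds, and $|q|=O(s^2P^3)$. This proves the first two bounds in \eqref{e.class}. It also gives $f(0)=O(s^2P^3)$, since $V_L(0)=O(s)$.

Recall that $\Theta(z)\ge\Lambda P\|z\|^2$ for $\|z\|\ge30sP$. We may take $\Lambda$ in Lemma~\ref{l.lift} large enough that $Q(w)+\frac12\Theta(y)\ge-Cs^2P^2$. For a block $z$ of dimension $k$,
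\[
\tfrac12\Theta(z)-\mu\one^\top z\ge-30\mu\sqrt k\,sP-\mu^2k/P .
\]
Over all blocks, $\sum k=O(s)$ and $\sum\sqrt k=O(\sqrt s+LB\sqrt d)=O(\sqrt s)$. The remaining terms of $V_L$ are nonnegative. Hence $\inf f\ge-Cs^2P^3$, which completes \eqref{e.class}.

Suppose that an algorithm makes fewer than $mB^L$ queries, and treat its output as one more query. By Lemma~\ref{l.resist}, there is an instance for which $o=0$ at the output. By Lemma~\ref{l.stat}, the output is not $\epsilon_0$-stationary. Finally, $mB^L\ge2^{-L}msP^3\ge cs^2P^3/\log s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
We may assume that $\eta\le\frac14$. We first take $r(t)=t$, and construct losses whose gradients and Hessians are $\frac12$-Lipschitz.

\emph{(i) The case $\lambda\ge\bar C\sqrt\tau$, for a large constant $\bar C$.} Put
\[
s=\Big\lceil\Big(\frac{C_0}{2C_*\lambda}\Big)^2\Big\rceil,\qquad
P=\Big(\frac{\epsilon_0}{2C_*s\tau}\Big)^{1/2},\qquad
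\mu=2C_*sP^2\lambda .
\]
For small $\tau$, the bounds $\bar C\sqrt\tau\le\lambda\le\tau^\eta$ ensure the hypotheses of Proposition~\ref{p.main}. For $f$ as in that proposition, let
\[
\hat f(x)=\frac{f(sPx)}{2C_*s^2P^3}.
\]
By \eqref{e.class}, $\hat f$ satisfies Assumption~\ref{a.f} with all three constants equal to $\frac12$. A point $x$ is $\tau$-stationary for $\hat f+\lambda\|\cdot\|_1$ exactly when $sPx$ is $\epsilon_0$-stationary for $f+\mu\|\cdot\|_1$. The bound follows because $s^2P^3\ge c\lambda^{-1}\tau^{-3/2}$.

\emph{(ii) The case $\lambda<\bar C\sqrt\tau$.} Let $\tau'=14\tau$, and choose an integer $k$ with $\lambda':=\lambda\sqrt k\in[\bar C\sqrt{\tau'},2\bar C\sqrt{\tau'}]$. Take $\hat f$ from (i) for the pair $(\lambda',\tau')$. Let $J$ be the isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. Define
\[
\tilde f(x)=\hat f(J^\top x)+\tfrac14\|x_\perp\|^2,\qquad x_\perp=x-JJ^\top x .
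\]
This function has the same three constants, and its dimension is $O(\lambda^{-2})$. A query to $\tilde f$ costs one query to $\hat f$.

Let $x$ be $\tau$-stationary for $\tilde f+\lambda\|\cdot\|_1$. Pairing a subgradient of norm at most $\tau$ with $x_\perp$, and using $\|JJ^\top x\|_1\le\|x\|_1$, gives $\|x_\perp\|\le2\tau$. The residual $\mathcal R$ is $3$-Lipschitz, so $\mathcal R(JJ^\top x)\le7\tau$. Since $\mathbb S_{\lambda\one}(Jz)=J\,\mathbb S_{\lambda'\one}(z)$, this is also the residual of $J^\top x$ for $\hat f+\lambda'\|\cdot\|_1$. By Lemma~\ref{l.step}, one more query gives a $\tau'$-stationary point of that function. By (i), at least $c\tau^{-2}/\log(1/\tau)$ queries are needed.

\emph{(iii) General $r$.} Add the known function $\lambda\sum_i(|x_i|-r(|x_i|))$ to the loss from (i) or (ii). This function is nonnegative and vanishes at $0$. It is $\mathcal C^2$ with diagonal Hessian entries $-\lambda r''(|x_i|)$, so its gradient and Hessian are $O(\lambda)$-Lipschitz. For small $\tau$, the new loss therefore satisfies Assumption~\ref{a.f}. With the penalty $\lambda h$, it gives the same objective as before and an equivalent oracle.
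\end{proof}

\section{Conclusion}
For $0<\lambda\le\tau^\eta$, the deterministic oracle complexity of \eqref{P} is $\tilde\Theta(\min\{\tau^{-2},\lambda^{-1}\tau^{-3/2}\})$. It is attained by reweighted thresholding with Hessian information on a subspace of dimension $O(\lambda^{-2})$. This confirms the premise of subspace Newton methods and shows how far it extends.

The lower bound does not cover randomized algorithms, or a fixed $\lambda$ as $\tau\to0$. The upper bound counts evaluations of the loss; Algorithm~\ref{alg} may still take $O(\tau^{-2})$ thresholding steps on its stored model.

\section*{Appendix}
\renewcommand{\thelemma}{A}
\begin{lemma}\label{l.gate}
The functions $\gamma_j$ in \eqref{e.rec} satisfy $\sum_j|\partial_\xi^k\gamma_j|\le C\rho_\nu^{-k}$ for unit directions $\xi$ and $0\le k\le3$, where $C$ is absolute.
\end{lemma}
\begin{proof}
By scaling, assume that $\rho_\nu=1$. Let $\vartheta_j=\vartheta(t_j)$, and let $\xi_j$ be the part of $\xi$ on the block $z_{\nu j}$. Then $|\partial_\xi^k\vartheta_j|\le C\|\xi_j\|^k$ for $1\le k\le3$.

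The $\gamma_j$ are sums of squares over disjoint groups of entries of the unit vector
\[
\Psi=\bigotimes_{j=1}^B(\cos\vartheta_j,\sin\vartheta_j).
\]
By the product rule and the Cauchy--Schwarz inequality, it suffices to bound $\|\partial_\xi^k\Psi\|$.

Apply the unitary map $(a,b)\mapsto(a+\mathrm ib,a-\mathrm ib)/\sqrt2$ in each factor. This identifies $\Psi$ isometrically with the random variable $\exp(\mathrm i\sum_j\varsigma_j\vartheta_j)\in L^2$, where the $\varsigma_j$ are independent uniform signs. Its first three derivatives are this variable times fixed polynomials, of degree at most $3$, in $S_k=\sum_j\varsigma_j\partial_\xi^k\vartheta_j$. Khintchine's inequality gives
\[
\|S_k\|_{L^6}\le C\Big(\sum_j\|\xi_j\|^{2k}\Big)^{1/2}\le C,
\]
and H\"older's inequality completes the proof.
\end{proof}

\end{document}
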